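# Irrelevant Features Can Help: Minimax Bounds For Sparse Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mode clustering in $d$ dimensions when the clusters depend on only $s$ features, and we show that the other features cannot safely be discarded. We fix $s\ge2$ and consider $C^3$ densities with two clusters separated by a graph. We impose two conditions: a fixed gap in the dip singles out the relevant features, and the irrelevant features depend on the relevant ones in a nondegenerate way. For $n\ge C\log d$, the minimax clustering risk then has exact order $\max\{n^{-2/7},n^{-3/(s+6)}\}$. On the same class, every method that uses only the relevant features has worst-case risk bounded away from zero. For $s\ge3$, such methods are polynomially slower even on the subclass where the marginal density has the correct clusters. If either condition is dropped and $d$ is large, the minimax risk stays bounded away from zero for all $n\le d^{d/3}$.

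## 1 Introduction

In classification, if the Bayes rule depends on a few features, it is also the Bayes rule for those features alone. Feature selection for clustering is usually built on the same idea: find the relevant features, discard the others, and cluster what remains.

Azizyan, Singh and Wasserman (2014), henceforth ASW, developed this approach for mode clustering. They assume that the cluster function depends on $s$ of the $d$ features and that each of these has a multimodal marginal. They select features with the dip test and apply mode clustering to the selected features. With a boundary exponent $\beta$, their risk bound is of order $(\log n)^{-\beta}$. They ask whether this bound can be improved and whether the assumption on the marginals is necessary.

We study both questions. Our answers rest on two facts about this form of sparsity:

1. It does not force the marginal density of the relevant features to have the right clusters. A true cluster boundary can pass through a mode of the marginal.
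2. It forces the normal derivative of the joint density to vanish on the boundary, for every value of the irrelevant features. Each irrelevant feature therefore supplies an equation for the boundary.

*Contributions.* We work with $C^3$ densities, fixed $s\ge2$, and two clusters separated by a graph. We assume a marginal signature of fixed strength, and a *fold condition* saying that the equations above determine the boundary. For $n\ge C\log d$, we prove that the minimax risk has order

$$
\rho_n=\max\{n^{-2/7},\,n^{-3/(s+6)}\},
$$

with constants free of $d$. The first term is the rate for estimating a mode in one dimension (Tsybakov 1990). The second is the rate for estimating a density, rather than its gradient, in $s$ dimensions (Stone 1980).

No method that discards the irrelevant features is uniformly consistent on this class. If $s\ge3$ and we also assume that the marginal has the right clusters, such methods still have worst-case risk at least of order $n^{-6/(2s+17)}\gg\rho_n$. Finally, dropping either the marginal signature or the fold condition raises the required sample size from $O(\log d)$ to more than $d^{d/3}$.

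*Related Work.* Azizyan, Chen, Singh and Wasserman (2015) bound the risk on cluster cores and under low noise. The closest upper bound is due to Chen, Genovese and Wasserman (2017). Under a condition on the Hessian along the boundary, they control the clustering error by the uniform error of the estimated gradient. In $s$ dimensions this gives $(\log n/n)^{2/(s+6)}$. The same gradient error appears in the bound of Zhang and Chen (2026). Our assumptions differ from theirs, and $\rho_n$ is polynomially smaller for every $s\ge2$.

Errors in a vector field partly cancel along an integral curve; see Koltchinskii, Sakhanenko and Cai (2007) and Arias-Castro and Qiao (2026). Our estimator exploits such cancellation in every direction along the boundary, and one of our lower bounds uses perturbations stretched along flow lines. The graph model is the boundary fragment model of Korostelev and Tsybakov (1993). For Gaussian mixtures, Verzelen and Arias-Castro (2017) give lower bounds for feature selection, and Raftery and Dean (2006) allow irrelevant features to depend on relevant ones. We know of no earlier work that uses irrelevant features to locate the boundary of a basin of attraction.

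*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $D^k$ for the $k$th derivative and $B^+$ for the pseudoinverse of $B$. The norm $\|G\|_{C^k}$ is the largest supremum of a partial derivative of $G$ of order at most $k$. Smooth means $C^\infty$. The positive constants $C,c_0$ may change from line to line. They depend only on $s$ and on the constants $M,\lambda$ of Section 4.

## 2 Mode Clustering

Let $X_1,\dots,X_n$ be independent draws from a density $p$ on $[0,1]^d$. The basin of a mode is the set of starting points from which the flow $x'=\nabla p(x)$ converges to that mode. Set $c(x,x')=1$ if $x$ and $x'$ lie in the same basin, and $c(x,x')=0$ otherwise. Following ASW, the loss of an estimate $\hat c$ is

$$
L=\binom n2^{-1}\sum_{i<j}I\big(\hat c(X_i,X_j)\ne c(X_i,X_j)\big).
$$

Let $S$ be the set of relevant features. Write $X=(Y,Z)$, where $Y=(X(j):j\in S)$. Split $y=(u,t)$, where $t$ is the last relevant coordinate and $u\in U=[0,1]^{s-1}$. The cluster boundary will have the form $t=\gamma(u)$.

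Let $f$ be the density of $Y$. Put $W(0)=1$ and $W(j)=X(j)$ for $j\notin S$, and define

$$
F_j(y)=f(y)\,\mathbb E[W(j)\mid Y=y],\qquad j\in J=\{0\}\cup S^c.
$$

A candidate height and slope for the boundary above $u$ is a point $\xi=(t,g)$ of

$$
\Xi=[0,1]\times\{g\in\mathbb R^{s-1}:\|g\|\le M\}.
$$

The true value is $\xi(u)=(\gamma(u),\nabla\gamma(u))$. For a function $G$ of $y$, define

$$
\mathcal DG(u,\xi)=\partial_tG(u,t)-g^T\nabla_uG(u,t).
$$

This is the derivative of $G$ along the candidate normal $(-g,1)$. It acts coordinatewise on vector-valued functions. Since $\Xi$ is convex,

$$
|\mathcal DG(u,\xi)-\mathcal DG(u,\xi')|\le C\|G\|_{C^2}\|\xi-\xi'\|. \tag{1}
$$

Lemma 2 shows that $\mathcal DF_j(u,\xi(u))=0$ for every $j\in J$.

## 3 The Method

The method solves these equations for the height and slope of the boundary, and then integrates the slope. It takes $s,M,\lambda$ as known.

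### 3.1 The Basic Estimator

Given $h\in(0,1]$, partition $[0,1]^s$ into cubical cells of side $1/\lceil1/h\rceil$. For a cell $Q$, let $\{e\}$ be an orthonormal basis in $L^2(Q)$ of the polynomials of degree at most two. From $N$ observations, define

$$
\hat F_{j,h}(y)=\frac1N\sum_{i=1}^N W_i(j)\,I(Y_i\in Q)\sum_e e(Y_i)e(y),\qquad y\in Q. \tag{2}
$$

Derivatives and $C^2$ norms of this estimator are taken cell by cell.

### 3.2 The Algorithm

Split the sample into two halves. From the first half, take three disjoint batches of size $N=\lfloor n/6\rfloor$. Set

$$
\ell=N^{-1/(s+6)},\qquad h(r)=\max\Big\{\big(N\max(r,\ell)^{s-1}\big)^{-1/7},\ \ell^{3/2}\Big\}.
$$

1. (Screening, batch 1) Let $R$ contain the features whose empirical distribution has dip above $3\lambda/2$. If $|R|\ne s$, set $\hat\gamma=1/2$ and skip to Step 6. Otherwise use $R$ in place of $S$.

2. (Thinning, batch 1) Fix a small constant $h_0$. Greedily choose a maximal set $T\subset J$ such that the functions $\hat F_{j,h_0}$, $j\in T$, are more than $h_0$ apart in $C^2$ norm. Write $F=(F_j:j\in T)$.

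3. (Pilot, batch 2) Let $\tilde F$ be the estimator (2) of $F$ with bandwidth $\ell$. Let $\tilde\xi(u)$ minimize $\|\mathcal D\tilde F(u,\xi)\|$ over a finite $\ell^2$-net of $\Xi$. Let $\tilde B(u)$ be the Jacobian of $\mathcal D\tilde F(u,\cdot)$ at $\tilde\xi(u)$.

4. (Newton Step, batch 3) Let $\hat F_h$ be the estimator (2) of $F$, and set
$$
\hat\xi_h(u)=(\hat t_h(u),\hat g_h(u))=\tilde\xi(u)-\tilde B(u)^+\,\mathcal D\hat F_h(u,\tilde\xi(u)).
$$

5. (Integration) Set
$$
\hat\gamma(u)=\int_U\hat t_{h(1)}(v)\,dv+\int_0^1\!\!\int_U(u-v)^T\hat g_{h(r)}\big(u+r(v-u)\big)\,dv\,dr. \tag{3}
$$

6. (Output) Label each point of the second half according to whether $t>\hat\gamma(u)$. Exchange the halves to label the remaining points. Put two points in the same cluster when their labels agree.

## 4 Theory

### 4.1 Assumptions

The dip of a distribution is the uniform distance from its distribution function to the set of unimodal distribution functions (Hartigan and Hartigan 1985). Let $p_j$ be the density of $X(j)$. Fix $M,\lambda>0$. The assumptions refer to one unknown set $S$ of size $s$.

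**(B1) (Smoothness)** The density $p$ is positive and $C^3$ on $[0,1]^d$, and its critical points are nondegenerate. Its gradient points strictly inward on every face of the cube. Also, $\|F_j\|_{C^3}\le M$ for all $j\in J$.

**(B2) (Sparsity)** The density $p$ has two modes, with basins $\{t<\gamma(u)\}$ and $\{t>\gamma(u)\}$. Here $\gamma:U\to(0,1)$ is $C^1$ and $\|\nabla\gamma\|<M$.

**(B3) (Marginal Signature)** (a) ${\rm Dip}(p_j)\ge2\lambda$ for $j\in S$. (b) ${\rm Dip}(p_j)\le\lambda$ for $j\notin S$.

**(B4) (Fold Condition)** For all $u\in U$ and $\xi\in\Xi$,

$$
\max_{j\in J}|\mathcal DF_j(u,\xi)|\ge\lambda\|\xi-\xi(u)\|.
$$

### 4.2 Discussion of the Assumptions

In (B1), smoothness is required on the support, and the inward gradient keeps the flow there. Assumption (B2) is ASW's sparsity assumption for two clusters separated by a graph. Together they imply ASW's boundary condition with $\beta=1$. Assumption (B3a) is ASW's marginal signature with a fixed strength. Some form of (B3b) is needed for dip screening to reject the irrelevant features.

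The clusters in (B2) are those of the joint density, as in ASW's definition of the cluster function. ASW's error analysis concerns the clusters of the marginal $f$. The two agree when $Z$ is independent of $Y$, but they can differ in general.

Assumption (B4) is new, and it is a real restriction. Sparsity makes its left side vanish at $\xi(u)$, and (B4) asks that this zero be unique and nondegenerate. It fails when $Z$ is independent of $Y$. The basic example has a flat boundary $t=t_0$ and $s$ irrelevant features whose conditional means are, up to location and scale,

$$
\theta(u,t)=\big(u_1,\dots,u_{s-1},\ \tfrac12(t-t_0)^2\big). \tag{4}
$$

This is the normal form of a fold (Whitney 1955). Since (B4) involves a maximum, all other irrelevant features may be pure noise. The method is not told which features are useful.

### 4.3 Main Result

Let $\mathcal P$ be the class of densities satisfying (B1)–(B4). Let $\mathcal P_{\rm marg}\subset\mathcal P$ consist of those for which the basins of $f$ are also $\{t<\gamma(u)\}$ and $\{t>\gamma(u)\}$. For a class $\mathcal Q$, define

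$$
\mathcal R_n(\mathcal Q)=\inf_{\hat c}\sup_{p\in\mathcal Q}\mathbb E_p[L].
$$

Define $\mathcal R_n^Y(\mathcal Q)$ in the same way, but over methods that are told $S$ and see only $Y_1,\dots,Y_n$.

**Theorem 1.** *Fix $s\ge2$. There are $M_0,\lambda_0>0$, depending only on $s$, such that the following hold for $M\ge M_0$, $0<\lambda\le\lambda_0$ and $d\ge2s+1$.*

1. *(Minimax rate.) If $n\ge C\log d$, then*
$$
c_0\rho_n\le\mathcal R_n(\mathcal P_{\rm marg})\le\mathcal R_n(\mathcal P)\le C\rho_n.
$$
*The method of Section 3 attains the upper bound. The lower bound holds even if $S$ is known.*

2. *(Cost of discarding features.) For every $n\ge2$, we have $\mathcal R_n^Y(\mathcal P)\ge c_0$. If $s\ge3$ and $n\ge C$, then*
$$
\mathcal R_n^Y(\mathcal P_{\rm marg})\ge c_0\,n^{-6/(2s+17)}.
$$

3. *(Neither condition can be dropped.) Let $\mathcal Q$ be the class obtained by omitting either (B3a) or (B4) from the definition of $\mathcal P$. If $d\ge C$ and $2\le n\le d^{d/3}$, then $\mathcal R_n(\mathcal Q)\ge c_0$. When (B4) is omitted, this holds even if $S$ is known.*

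The first statement gives the one-dimensional rate $n^{-2/7}$ for $s\le4$ and the density estimation rate for $s\ge5$. The second applies to any clustering algorithm run on the relevant features, so a better bandwidth or density estimator cannot close the gap. The third shows that sparsity and the fold condition together cannot replace the marginal signature, even with unlimited computation. All the lower bounds extend to larger classes, such as classes that allow more clusters.

## 5 Proofs

### 5.1 Screening

**Lemma 2 (Tangency).** *Under (B1) and (B2), $\mathcal DF_j(u,\xi(u))=0$ for all $u\in U$ and $j\in J$.*

**Proof.** The set $\{x:t=\gamma(u)\}$ consists of the points in neither basin. A trajectory that starts there must stay there. Differentiating $t-\gamma(u)$ along it gives

$$
\partial_tp(u,\gamma(u),z)-\nabla\gamma(u)^T\nabla_up(u,\gamma(u),z)=0
$$

for all $z$. Multiply by $1$ or by a coordinate of $z$, and integrate over $z$. $\Box$

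**Lemma 3.** *Assume (B1). For $k\le2$, we have $\|D^k(\mathbb E\hat F_{j,h}-F_j)\|\le Ch^{3-k}$ everywhere. For each cell $Q$ and each $x>0$,*

$$
\mathbb P\Big(\max_{k\le2}\sup_Q h^k\|D^k(\hat F_{j,h}-\mathbb E\hat F_{j,h})\|>\frac{x}{\sqrt{Nh^s}}\Big)\le Ce^{-c_0\min(x^2,\,x\sqrt{Nh^s})}.
$$

*The constants depend only on $s$ and $M$.*

**Proof.** By scaling, $\|D^ke\|\le Ch^{-s/2-k}$ on $Q$. The mean of (2) is the projection of $F_j$ onto quadratics. This projection fixes the second order Taylor polynomial of $F_j$ at a point of $Q$. The Taylor remainder has $k$th derivative $O(h^{3-k})$, and so does its projection. This proves the bias bound.

Each coefficient in (2) is an average of independent terms bounded by $Ch^{-s/2}$, with variance at most $M$. Bernstein's inequality and a union bound over the coefficients give the second claim. $\Box$

**Lemma 4 (Screening Property).** *Let $p\in\mathcal P$, and let $h_0$ be a small enough constant. With probability at least $1-Cde^{-c_0N}$, we have $R=S$, $|T|\le C$ and*

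$$
\|\mathcal DF(u,\xi)\|\ge\tfrac\lambda2\|\xi-\xi(u)\|\qquad\text{for all }u\in U,\ \xi\in\Xi. \tag{5}
$$

**Proof.** The dip is 1-Lipschitz in the uniform distance between distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(R\ne S)\le2de^{-N\lambda^2/2}$.

Apply Lemma 3 with $h=h_0$ and $x=h_0^3\sqrt{Nh_0^s}$. Except with probability $Cde^{-c_0N}$, we have $\|\hat F_{j,h_0}-F_j\|_{C^2}\le C_1h_0$ for all $j\in J$. Here $C_1$ depends only on $s$ and $M$. The estimates then lie in a bounded subset of a fixed finite-dimensional space, so $|T|\le C$.

By maximality, each $j\in J$ has some $j'\in T$ with $\|F_j-F_{j'}\|_{C^2}\le(2C_1+1)h_0$. By Lemma 2 and (1), if $h_0$ is small enough then

$$
|\mathcal D(F_j-F_{j'})(u,\xi)|\le\tfrac\lambda2\|\xi-\xi(u)\|.
$$

Now (5) follows from (B4). $\Box$

### 5.2 Boundary Estimation

In this subsection, we condition on a first batch for which the conclusions of Lemma 4 hold. We also take $N\ge C$.

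**Lemma 5 (Pilot).** *There are an event $\mathcal E$ and variables $E(u)$, determined by batch 2, with $\mathbb P(\mathcal E^c)\le C/N$ and $\mathbb E[E(u)^2]\le C$. On $\mathcal E$, for all $u$, we have $\|\tilde\xi(u)-\xi(u)\|\le\ell^{3/2}$, $\|\tilde B(u)^+\|\le C$ and*

$$
\big\|\tilde\xi(u)-\xi(u)-\tilde B(u)^+\mathcal DF(u,\tilde\xi(u))\big\|\le C\ell^3E(u)^2. \tag{6}
$$

**Proof.** For each cell, let $E_Q=\max_{k\le2}\sup_Q\ell^{k-3}\|D^k(\tilde F-F)\|$. Since $N\ell^s=\ell^{-6}$, Lemma 3 gives $\mathbb P(E_Q>x)\le Ce^{-c_0x}$. Let $\mathcal E$ be the event that every $E_Q\le\log^2N$. There are at most $CN$ cells, so $\mathbb P(\mathcal E^c)\le C/N$.

Let $E(u)=1+\max E_Q$, where the maximum is over cells meeting $\{u\}\times[\gamma(u)-\ell,\gamma(u)+\ell]$. There are boundedly many such cells, so $\mathbb E[E(u)^2]\le C$.

Fix $u$, and write $\xi=\xi(u)$ and $\tilde\xi=(\tilde t,\tilde g)=\tilde\xi(u)$. Choose a net point $\xi'=(t',g')$ within $\ell^2$ of $\xi$. Let $\tilde Q$ and $Q'$ be the cells containing $(u,\tilde t)$ and $(u,t')$. By (5), the minimizing property of $\tilde\xi$, Lemma 2 and (1),

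$$
\tfrac\lambda2\|\tilde\xi-\xi\|\le\|\mathcal D\tilde F(u,\xi')\|+C\ell^2E_{\tilde Q}\le C\ell^2(1+E_{\tilde Q}+E_{Q'}).
$$

On $\mathcal E$, this gives $\|\tilde\xi-\xi\|\le C\ell^2\log^2N\le\ell^{3/2}$. Both cells therefore enter the definition of $E(u)$, and so $\|\tilde\xi-\xi\|\le C\ell^2E(u)$.

Let $B$ be the Jacobian of $\mathcal DF(u,\cdot)$ at $\xi$. Since $\xi$ is interior to $\Xi$, (5) implies $\|Bv\|\ge\lambda\|v\|/2$ for all $v$. Also $\|\tilde B-B\|\le C\ell E(u)$, which tends to zero uniformly on $\mathcal E$. Hence $\tilde B^+\tilde B=I$ and $\|\tilde B^+\|\le C$.

By Taylor's theorem, $\mathcal DF(u,\tilde\xi)=B(\tilde\xi-\xi)+O(\|\tilde\xi-\xi\|^2)$. The vector in (6) thus equals

$$
\tilde B^+(\tilde B-B)(\tilde\xi-\xi)+O(\|\tilde\xi-\xi\|^2),
$$

which proves (6). $\Box$

The remaining error is linear in the third batch. The next lemma shows that it averages out along the boundary.

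**Lemma 6 (Averaging).** *Let $V\subset U$ be a cube of side $r>0$. Let $\eta:V\to\mathbb R^s$ be a fixed measurable function with $\|\eta\|\le\sqrt s$. If $\ell^{3/2}\le h\le\ell$, then*

$$
\mathbb E\left[I_{\mathcal E}\left|\frac1{r^{s-1}}\int_V\eta(v)^T\big(\hat\xi_h(v)-\xi(v)\big)dv\right|\right]\le Ch^2+\frac{C}{\sqrt{Nh^3\max(r,h)^{s-1}}}.
$$

**Proof.** The error $\hat\xi_h(v)-\xi(v)$ is the vector in (6) minus $\tilde B(v)^+\mathcal D(\hat F_h-F)(v,\tilde\xi(v))$. The first part contributes at most $C\ell^3\le Ch^2$.

Condition on a second batch in $\mathcal E$. By Lemma 3, the second part has mean $O(h^2)$. It remains to bound the variance of

$$
\frac1{r^{s-1}}\int_V\eta(v)^T\tilde B(v)^+\mathcal D\hat F_h(v,\tilde\xi(v))\,dv.
$$

By (2), this is an average of $N$ independent terms. The integrand of the $i$th term is at most $Ch^{-s-1}$ in absolute value. It vanishes unless $(v,\tilde t(v))$ lies in the cell of $Y_i$. Such $v$ form a set of volume at most $\min(r,h)^{s-1}$. Thus each term is bounded by $Ch^{-2}\max(r,h)^{1-s}$.

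Write $Y_i=(u',t')$. Since $|\tilde t-\gamma|\le h$ and $\gamma$ is Lipschitz, the $i$th term vanishes unless $u'$ is within $Ch$ of $V$ and $|t'-\gamma(u')|\le Ch$. This event has probability at most $Ch\max(r,h)^{s-1}$. The variance is therefore at most $C/(Nh^3\max(r,h)^{s-1})$. $\Box$

**Lemma 7.** *For every $u\in U$, $\mathbb E[I_{\mathcal E}|\hat\gamma(u)-\gamma(u)|]\le C\rho_N$.*

**Proof.** Integrate $\nabla\gamma$ along the segment from $u$ to $v$, and average over $v\in U$. This gives

$$
\gamma(u)=\int_U\gamma(v)\,dv+\int_0^1\!\!\int_U(u-v)^T\nabla\gamma\big(u+r(v-u)\big)\,dv\,dr.
$$

Subtract this from (3). For fixed $r$, the point $u+r(v-u)$ ranges over a cube of side $r$ in $U$, so Lemma 6 applies. It applies to the first integral with $r=1$.

Since $N\ell^{s-1}=\ell^{-7}$, we have $h(r)\le\ell$, with equality for $r\le\ell$. Hence $\max(r,h(r))=\max(r,\ell)$, and the bound in Lemma 6 is at most $C\ell^3+C(N\max(r,\ell)^{s-1})^{-2/7}$. The total expected error is at most

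$$
C\ell^3+CN^{-2/7}\Big(1+\int_\ell^1r^{-2(s-1)/7}dr\Big).
$$

The exponent $2(s-1)/7$ is never $1$. Also $N^{-2/7}\ell^{1-2(s-1)/7}=\ell^3$. So the bound is at most $C(N^{-2/7}+\ell^3)$. $\Box$

### 5.3 Densities With Prescribed Clusters

We now turn to the lower bounds. The following lemma identifies the basins in all our constructions.

**Lemma 8.** *Let $p$ be positive and smooth on a cube, with inward gradient, and let $\gamma:U\to(0,1)$ be smooth. Suppose that $\nabla p$ is tangent to $H=\{t=\gamma(u)\}$. Suppose also that $p$ has exactly three critical points, all nondegenerate: a mode on each side of $H$, and a point of $H$ at which $\partial_t^2p>0$ and near which $\gamma$ is constant. Then the basins of $p$ are the two sides of $H$.*

**Proof.** Let $\Delta=t-\gamma(u)$. Its derivative along the flow is a smooth function that vanishes on $H$, and so is bounded by a multiple of $|\Delta|$. Hence the sign of $\Delta$ is constant along each trajectory. Every trajectory stays in the cube and converges to a critical point. Near the third critical point, $\Delta'=\partial_tp$ has the sign of $\Delta$. A trajectory with $\Delta\ne0$ therefore cannot converge to that point, and it must converge to the mode on its own side. $\Box$

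The following building blocks depend only on $s$. For $\kappa>0$, let $\phi_\kappa$ be the density on $[0,1]$ proportional to $e^{-\kappa(z-1/2)^2}$.

*The relevant features.* Let $a$ satisfy $a'(t)=-(t-\frac14)(t-\frac12)(t-\frac34)$. Choose a smooth $b$ such that $b'=a'$ near $0$ and $1$, and the only zeros of $b'$ are simple zeros at $\frac58,\frac34,\frac78$. Choose a smooth nondecreasing $\mu$ equal to $\frac14$ on $[0,\frac1{16}]$ and to $\frac12$ on $[\frac18,1]$. With $\mathbf 1$ the vector of ones, define densities on $[0,1]^s$ by

$$
f_*\propto e^{a(t)-A\|u-\mu(t)\mathbf 1\|^2},\qquad f_\dagger\propto e^{b(t)-A\|u-\mu(t)\mathbf 1\|^2},\qquad f_\circ=\phi_1^{\otimes s}.
$$

All three have inward gradients. Put $u_0=\frac12\mathbf 1$. The critical points of $f_*$ are the points $(u_0,t)$ with $a'(t)=0$, and similarly for $f_\dagger$ and $b$. Lemma 8 applies to $f_*$ with $\gamma=\frac12$, and to $f_\dagger$ with $\gamma=\frac34$. Note that $\nabla f_*$ is tangent to both hyperplanes.

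The marginal of $t$ under $f_*$ is proportional to $e^{a(t)}$ on $[\frac18,1]$, so it is not unimodal. As $A\to\infty$, the marginal of each coordinate of $u$ converges weakly to a law with atoms at $\frac14$ and $\frac12$. That law is not unimodal, and the unimodal laws are closed under weak limits. We may therefore fix $A$ so that every marginal of $f_*$ has positive dip. We take $\lambda_0$ to be at most one third of the smallest of these dips.

*The irrelevant features.* Choose a smooth function $k$ on $[0,1]$ that is odd about $\frac12$, vanishes near $\frac12$, and has $\tau=\int zk(z)dz>0$. Put $q_v=\phi_1+vk$. Scale $k$ down so that, for $|v|\le2$, $q_v$ is positive and $q_v'$ has the sign of $\phi_1'$. Then $q_v$ is a density with mean $\frac12+\tau v$. For a density $f$ and a map $\vartheta:[0,1]^s\to[-2,2]^s$, define in any dimension $d\ge2s$

$$
p[f,\vartheta](y,z)=f(y)\prod_{j\le s}q_{\vartheta_j(y)}(z_j)\prod_{j>s}\phi_1(z_j). \tag{7}
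$$

Every $z_j$ has a unimodal marginal with mode $\frac12$. For each $y$, the only critical point in $z$ is a nondegenerate maximum at $z_0=\frac12\mathbf 1$. The function $p[f,\vartheta](\cdot,z_0)$ is proportional to $f$. Thus the critical points of (7) are the points $(y,z_0)$ with $\nabla f(y)=0$, and the Hessian there is block diagonal.

Let $\theta$ be the map (4), with $t_0\in\{\frac12,\frac34\}$. Since $\partial_v\log q_v=k/q_v$, we can scale $k$ down further so that $p[f_*,\theta]$ and $p[f_\circ,\theta]$ have inward gradients. Finally, put $f_{\min}=\frac12\min(\inf f_*,\inf f_\circ)$, and require $\lambda_0\le\tau f_{\min}/(4\sqrt s)$.

**Lemma 9.** *Suppose that $p$ satisfies (B1) and (B2), that $f\ge f_{\min}$, and that $s$ irrelevant features have conditional means $\frac12+\tau\vartheta_j(y)$. If $\|\vartheta-\theta\|_{C^2}$ is at most a small constant depending on $s$ and $M$, then (B4) holds for $\lambda\le\lambda_0$.*

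**Proof.** The map $\xi\mapsto\mathcal D\theta(u,\xi)=(-g,t-t_0)$ is an isometry. By (1),

$$
\|\mathcal D\vartheta(u,\xi)-\mathcal D\vartheta(u,\xi(u))\|\ge\tfrac12\|\xi-\xi(u)\|.
$$

For each of the $s$ features, $F_j=F_0\cdot(\frac12+\tau\vartheta_j)$. The product rule gives

$$
\tau f\,\mathcal D\vartheta_j=\mathcal DF_j-(\tfrac12+\tau\vartheta_j)\,\mathcal DF_0.
$$

By Lemma 2, $\mathcal D\vartheta(u,\xi(u))=0$. The same identity gives $\tau f_{\min}\|\mathcal D\vartheta\|\le2\sqrt s\max_{j\in J}|\mathcal DF_j|$. Combining these facts proves (B4). $\Box$

### 5.4 Bending the Boundary

In this subsection $t_0=\frac12$ and $p_*=p[f_*,\theta]$. We bend the boundary of $p_*$ over the shell $\mathcal A=\{u:\frac18\le\|u-u_0\|\le\frac14\}$.

Fix a smooth odd function $\chi$, supported in $[-1,1]$, with $\chi'(0)=1$. Given a smooth boundary $\gamma$ and a function $G$, define

$$
r_G(u)=\frac{\mathcal DG(u,\xi(u))}{1+\|\nabla\gamma(u)\|^2},\qquad \mathcal T_hG(u,t)=G(u,t)-r_G(u)\,h\,\chi\Big(\frac{t-\gamma(u)}h\Big).
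$$

Direct differentiation gives

$$
\mathcal D(\mathcal T_hG)(u,\xi(u))=0. \tag{8}
$$

Since $\chi$ is odd, $\mathcal T_h$ preserves integrals whenever $h\le\gamma\le1-h$.

Fix a smooth $\psi:\mathbb R^{s-1}\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $\frac12$. We use two families, each indexed by a binary vector $\omega$.

**Family I.** Let $0<h\le\delta\le\frac1{16}$ and $\epsilon=\delta h^2$. Choose at least $c_0\delta^{1-s}$ disjoint open balls in $\mathcal A$, with radius $\delta$ and centers $v_i$. Set

$$
\gamma_\omega(u)=\frac12+\epsilon\sum_i\omega_i\psi\Big(\frac{u-v_i}\delta\Big),\qquad f_\omega=\mathcal T_hf_*,\qquad\vartheta_\omega=\mathcal T_h\theta.
$$

**Family II.** Let $s\ge3$, $h=\delta^{3/2}$ and $\epsilon=\delta^3$. Choose at least $c_0\delta^{2-s}$ unit vectors $\sigma_i\in\mathbb R^{s-1}$ that are at least $2\delta$ apart. Let $\psi_0:\mathbb R\to[0,1]$ be smooth, supported in $(\frac18,\frac14)$ and equal to $1$ on $[\frac16,\frac15]$. With $\sigma(u)=(u-u_0)/\|u-u_0\|$, set

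$$
\gamma_\omega(u)=\frac12+\epsilon\,\psi_0(\|u-u_0\|)\sum_i\omega_i\psi\Big(\frac{\sigma(u)-\sigma_i}\delta\Big),\qquad f_\omega=\mathcal T_hf_*,\qquad\vartheta_\omega=\mathcal T_\delta\theta.
$$

In both families, $\mathcal T$ is computed from $\gamma_\omega$, and $p_\omega=p[f_\omega,\vartheta_\omega]$. The bumps in Family II follow the flow lines of $f_*$ in the boundary. This is why $f_*$ needs a much smaller correction than $\theta$.

**Lemma 10.** *If $M_0$ is large enough and $h$ is small enough, then in both families $p_\omega\in\mathcal P_{\rm marg}$, its boundary is $\gamma_\omega$, and $p_\omega\ge p_*/2$. If $\omega$ and $\omega'$ differ in one coordinate, then*

$$
{\rm KL}(p_\omega,p_{\omega'})\le Ch^7\delta^{s-1}\ \text{ in Family I},\qquad{\rm KL}(f_\omega,f_{\omega'})\le Ch^7\delta^{s-2}\ \text{ in Family II}.
$$

**Proof.** The constants $C$ in this proof depend only on $s$. Write $\gamma=\gamma_\omega$. In both families $\epsilon\le\delta^3$, and $\|D^i(\gamma-\frac12)\|\le C\epsilon\delta^{-i}$ for $i\le4$. In particular, $\|\gamma\|_{C^3}\le C$.

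Let $G$ be $f_*$ or a coordinate of $\theta$. Since $\partial_tG(u,\frac12)=0$, we can write

$$
r_G=(\gamma-\tfrac12)H_0+\nabla\gamma^TH_1,
$$

where $H_0,H_1$ are fixed smooth functions evaluated at $(u,\gamma,\nabla\gamma)$. Their $i$th derivatives in $u$ are $O(\delta^{-i})$. Hence $\|D^ir_G\|\le C\epsilon\delta^{-1-i}$ for $i\le3$. This is at most $Ch^{2-i}$ in Family I and $C\delta^{2-i}$ in Family II.

For $f_*$ in Family II we need a better bound. We have

$$
r_{f_*}=\frac{f_*(u,\gamma)}{1+\|\nabla\gamma\|^2}\Big(a'(\gamma)+2A(u-u_0)^T\nabla\gamma\Big).
$$

The radial derivative $(u-u_0)^T\nabla$ acts only on the factor $\psi_0$, and $a'(\frac12)=0$. Therefore $\|D^ir_{f_*}\|\le C\delta^{3-i}\le Ch^{2-i}$ for $i\le3$.

So whenever we apply $\mathcal T_w$ to $G$, with $w=h$ or $w=\delta$, we have $\|D^ir_G\|\le Cw^{2-i}$. The $i$th derivative of $w\chi((t-\gamma)/w)$ is $O(w^{1-i})$. By the product rule,

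$$
\|D^i(\mathcal T_wG-G)\|\le Cw^{3-i},\qquad i\le3. \tag{9}
$$

This bounds $\|F_j\|_{C^3}$ by a constant depending only on $s$. For small $h$, it also gives $p_\omega\ge p_*/2$, $f_\omega\ge f_{\min}$ and (B3).

The functions $f_*$ and $\theta$ are unchanged near the faces of $[0,1]^s$ and for $u\notin\mathcal A$. For $u\in\mathcal A$, $\|\nabla f_*\|$ is bounded below, so (9) shows that no new critical points appear. By (8), the gradients of $f_\omega$ and $p_\omega$ are tangent to $\{t=\gamma(u)\}$. Lemma 8 therefore applies to both densities. Lemma 9 and (9) give (B4). Thus $p_\omega\in\mathcal P_{\rm marg}$.

Now change one coordinate of $\omega$. In Family I, the ratio $p_\omega/p_{\omega'}$ is $1+O(h^3)$ by (9). It equals $1$ unless $u$ is in the support of the corresponding bump and $|t-\frac12|\le2h$. This set has probability at most $Ch\delta^{s-1}$. The first bound follows because KL is at most the $\chi^2$ divergence. In Family II, the same argument applies to $f_\omega/f_{\omega'}$, with a set of probability at most $Ch\delta^{s-2}$. $\Box$

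The next lemma adapts Assouad's method to the pairwise loss. We use the fact that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-{\rm KL}(P,Q)}$ (Tsybakov 2009, Chapter 2).

**Lemma 11.** *Let $h$ be small enough for Lemma 10. In Family I, $nh^7\delta^{s-1}\le1$ implies $\mathcal R_n(\mathcal P_{\rm marg})\ge c_0\epsilon$. In Family II, $nh^7\delta^{s-2}\le1$ implies $\mathcal R_n^Y(\mathcal P_{\rm marg})\ge c_0\epsilon$.*

**Proof.** Let $A_i$ be the set of points strictly between $t=\frac12$ and the graph of the $i$th bump, and let $A'=\{t>\frac34\}$. The sets $A_i$ are disjoint. Under $p_*$, their union has probability at least $c_0\epsilon$, and $A'$ has probability at least $c_0$. For $x\in A_i$ and $x'\in A'$, the cluster function of $p_\omega$ is $c_\omega(x,x')=1-\omega_i$.

Consider one pair of observations, say $X_1,X_2$. Since $p_\omega\ge p_*/2$, the probability of an error on this pair is at least

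$$
\frac14\sum_i\int_{A_i}\int_{A'}\mathbb P_\omega\big(\hat c(x,x')\ne1-\omega_i\mid X_1=x,X_2=x'\big)\,p_*(x')p_*(x)\,dx'\,dx.
$$

For fixed $x,x'$, the value $\hat c(x,x')$ is a test of $\omega_i$ based on the other $n-2$ observations. Pair each $\omega$ with the vector that differs from it in coordinate $i$. By Lemma 10, the error of this test, averaged over $\omega$, is at least $\frac14e^{-C}$. So the average of the display over $\omega$ is at least $c_0\epsilon$.

This holds for every pair of observations, which proves the first claim. For the second, use $Y$, $f_\omega$ and $f_*$ in place of $X$, $p_\omega$ and $p_*$. $\Box$

### 5.5 Hiding the Boundary

In high dimensions, the clusters can be decided in a region that the sample never visits. Below, $p_0$ and $p_1$ come from a finite list that depends only on $s$.

**Lemma 12.** *Let $p_0,p_1$ be positive smooth densities on $[0,1]^{d_0}$, with inward gradients tangent to $H=\{t=t_0\}$. Suppose that $p_1$ satisfies the conditions of Lemma 8 for $H$. For every large enough constant $K$ and every $m\ge1$, there is a density $p$ on $[0,1]^{d_0+m}$ with the following properties.*

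1. *It satisfies the conditions of Lemma 8 for $\{t=t_0\}$, and it is symmetric about $\frac12$ in each of the last $m$ coordinates.*
2. *Its total variation distance from $p_0\otimes\phi_K^{\otimes m}$ is at most $(C/m)^{m/2}$.*
3. *The marginal of its first $d_0$ coordinates is within $(C/m)^{m/2}$ of $p_0$ in $C^3$ norm.*

**Proof.** Let $w_0$ be the center of $[0,1]^m$. Choose a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[\frac1{16},\infty)$. Define

$$
p(x,w)\propto p_0(x)\,\phi_K^{\otimes m}(w)\left(\frac{p_1(x)}{p_0(x)}\right)^{\zeta(\|w-w_0\|^2)}.
$$

The vector $\nabla_x\log p$ is a convex combination of $\nabla\log p_0$ and $\nabla\log p_1$. So it points inward and is tangent to $H$. Also,

$$
\nabla_w\log p=2\big(\zeta'\log(p_1/p_0)-K\big)(w-w_0).
$$

Take $K>\sup|\zeta'|\cdot\sup|\log(p_1/p_0)|$. Then this vector points strictly toward $w_0$ for $w\ne w_0$. Near $w=w_0$, $p$ is proportional to $p_1\otimes\phi_K^{\otimes m}$. The first property follows.

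The last factor in the definition of $p$ is bounded above and below by positive constants, and its first three derivatives in $x$ are bounded. It equals $1$ outside the ball $\|w-w_0\|\le\frac14$. Under $\phi_K^{\otimes m}$, this ball has probability at most

$$
\phi_K(\tfrac12)^m\,\frac{\pi^{m/2}4^{-m}}{\Gamma(m/2+1)}\le(C/m)^{m/2}.
$$

So the normalizing constant is within $(C/m)^{m/2}$ of $1$. The other two properties follow by integrating over $w$. $\Box$

### 5.6 Proof of Main Theorem

*First statement.* Each observation is labeled by an estimate $\hat\gamma$ that is independent of it. Since $f\le M$, Lemmas 4, 5 and 7 show that its label is wrong with probability at most

$$
C\rho_N+C/N+Cde^{-c_0N}.
$$

This is at most $C\rho_n$ when $n\ge C\log d$. A pair is clustered correctly if both labels are correct, so $\mathbb E[L]\le C\rho_n$.

For the lower bound, apply Lemma 11 to Family I twice. The choice $\delta=\frac1{16}$, $h=n^{-1/7}$ gives $c_0n^{-2/7}$. The choice $\delta=h=n^{-1/(s+6)}$ gives $c_0n^{-3/(s+6)}$. All the densities involved have the same set $S$.

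*Second statement.* Lemma 11 for Family II, with $\delta=n^{-2/(2s+17)}$, gives the bound for $\mathcal P_{\rm marg}$.

For the bound on $\mathcal P$, we construct two members with the same marginal $f_*$. One is $p_*$, whose boundary is $t=\frac12$. For the other, note that $\kappa\mapsto\phi_\kappa(\frac12)$ is a smooth bijection from $(0,\infty)$ to $(1,\infty)$ with positive derivative. So, for a large constant $C_2$, the equation

$$
\phi_{\kappa(t)}(\tfrac12)=C_2\,e^{b(t)-a(t)}
$$

defines a smooth function $\kappa(t)$. Its derivative vanishes at $\frac34$ and near $0$ and $1$.

Take $p[f_*,\theta]$ with $t_0=\frac34$, and replace the factor $\phi_1(z_{s+1})$ by $\phi_{\kappa(t)}(z_{s+1})$. Call the result $p_\dagger$. The functions $F_j$ are unchanged, and the marginals of $z$ remain unimodal. The gradient points inward and is tangent to $\{t=\frac34\}$. For each $y$, the only critical point in $z$ is still a nondegenerate maximum at $z_0$. However, $p_\dagger(\cdot,z_0)$ is now proportional to $f_\dagger$. By Lemmas 8 and 9, $p_\dagger\in\mathcal P$, with boundary $t=\frac34$.

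The sample $Y_1,\dots,Y_n$ has the same law under $p_*$ and $p_\dagger$. The two cluster functions disagree on a pair if one point has $\frac12<t<\frac34$ and the other has $t>\frac34$. This has probability at least $c_0$. Hence the two risks sum to at least $c_0$.

*Third statement.* In each case we apply Lemma 12 twice, with the same $p_0$, the same $K$ and $m=d-d_0$. By symmetry, each of the last $m$ features has $F_j=F_0/2$. So properties 1 and 3 give (B1) and (B2) for large $d$, after enlarging $M_0$.

Suppose that (B4) is omitted. Take $d_0=s$ and $p_0=f_*$. Take $p_1=f_*$ with $t_0=\frac12$, or $p_1=f_\dagger$ with $t_0=\frac34$. The two resulting densities have the same set $S$. By property 2, both satisfy (B3) for large $d$.

Suppose that (B3a) is omitted. On $[0,1]^{2s}$, let $\bar p_*=p[f_*,\theta]$ and $\bar p_\circ=p[f_\circ,\theta]$, with $t_0=\frac12$. Take $d_0=4s$ and $p_0=\bar p_\circ\otimes\bar p_\circ$. Take $p_1=\bar p_*\otimes\bar p_\circ$, with $S$ the $y$ coordinates of the first block, or $p_1=\bar p_\circ\otimes\bar p_*$, with $S$ those of the second block. Every one-dimensional marginal of $p_0\otimes\phi_K^{\otimes m}$ is unimodal, so (B3b) holds for large $d$. Property 3 and Lemma 9 give (B4).

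In both cases, let $P_0$ have density $p_0\otimes\phi_K^{\otimes m}$. The two cluster functions disagree on an independent pair from $P_0$ with probability at least $c_0$. Under either density, the law of the sample is within $n(C/m)^{m/2}$ of $P_0^n$ in total variation. The two risks therefore sum to at least $c_0-2n(C/m)^{m/2}$. For $n\le d^{d/3}$, the second term tends to zero as $d\to\infty$. $\Box$

## 6 Example

The difference between joint and marginal clusters can be seen in closed form if we work on the whole plane. Let

$$
p(t,z)\propto\exp\left(-\frac{t^2(t-2)^2}4-\frac{z^2}{2\sigma(t)^2}\right),\qquad\sigma(t)=e^{3t^2/2-t^3}.
$$

The modes are $(0,0)$ and $(2,0)$, and the only other critical point is a saddle at $(1,0)$. The upper level sets are compact, and

$$
\partial_t\log p=t(1-t)\left(t-2+\frac{3z^2}{\sigma(t)^2}\right)
$$

vanishes on the line $t=1$. As in Lemma 8, the clusters are $\{t<1\}$ and $\{t>1\}$. Thus $z$ is irrelevant. Its marginal is a scale mixture of centered normals, and so is unimodal.

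The marginal of $t$ is proportional to $e^{t^2/2-t^4/4}$, with modes at $\pm1$ and a minimum at $0$. At the population level, dip screening therefore selects exactly the right feature. Yet clustering that feature cuts at $t=0$, through a mode of the joint density. The true boundary lies at a mode of the marginal.

## 7 Conclusion

A feature can be absent from the cluster function and still be needed to estimate it. Under (B1)–(B4), keeping a bounded number of irrelevant features attains the exact rate $\rho_n$, and discarding all of them rules out uniform consistency. Several questions remain:

1. Our upper bound covers two clusters separated by a graph, with $s$, $M$ and $\lambda$ known. General boundaries and adaptation are open.
2. We have not shown that the lower bound $n^{-6/(2s+17)}$ can be attained from the relevant features alone.
3. Our proof that the marginal signature cannot be dropped uses dependence among the features. It does not apply when the irrelevant features are assumed to be independent of the relevant ones.
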